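# Beyond Large Batches: Sample Complexity of Stochastic Soft-Max Policy Gradient Methods with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing global sample complexity bounds for the entropy-regularized stochastic soft-max policy gradient (PG) method require large batches or a projection step. In both cases an exponentially large constant multiplies a power of $1/\epsilon$. We analyze the plain method, with one trajectory per iteration, no projection and geometrically decreasing step-sizes. Let $S$ and $A$ be the numbers of states and actions, $\gamma$ the discount factor and $\lambda\le 1/\log A$ the regularization weight, and let rewards lie in $[0,1]$. From any initialization, the last iterate is $\epsilon$-optimal with high probability after $\widetilde{\mathcal O}\big(\frac{SA}{\lambda(1-\gamma)^3\epsilon}\big)$ transitions plus a burn-in that does not depend on $\epsilon$. The first term has the order of the minimax rate. From the uniform initialization, the burn-in is $\exp(\mathcal O(\frac1{\lambda(1-\gamma)}))$ up to polynomial factors. We prove that this order is necessary on a three-state problem, even with exact gradients.

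**Index Terms.** Reinforcement learning, policy gradient, sample complexity, Lyapunov functions.

## I. Introduction

An entropy bonus is added to PG methods to keep the policy from becoming deterministic too early. With exact gradients and the soft-max parameterization, it yields linear convergence [2]. The rate depends on the smallest action probability along the iterates, which is hard to control once the gradients are sampled.

Ding, Zhang, Lee and Lavaei [1] obtained the first global guarantee in the stochastic setting. Their two-phase method first uses large batches to stay close to the exact iterates. It needs $\widetilde{\mathcal O}(\epsilon^{-2})$ samples, with exponential constants and an at least polynomial dependence on the inverse failure probability $1/\delta$. Labbi et al. [3], [4] reached $\widetilde{\mathcal O}(\epsilon^{-1})$ in expectation by adding a projection-like operator that keeps the probabilities above a floor. The resulting Łojasiewicz constant is exponentially small, and a power of its inverse multiplies $1/\epsilon$. As noted in [4], no polynomial guarantee is known in this setting. Two questions thus remain: how many samples does the unmodified method need, and which part of the exponential cost is real?

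We address both questions. Our contributions are as follows.

- We construct two Lyapunov functions for the exact PG step that are Lipschitz and coercive, although the objective is not coercive. They give an explicit bound on the logits. We also prove that the stochastic method converges almost surely to the optimal policy for all Robbins–Monro step-sizes.
- We prove a last-iterate bound with batch size one, no projection and polylogarithmic dependence on $1/\delta$ (Theorem 1). The exponential constant enters only additively. The coefficient of $1/\epsilon$ depends on neither the initialization nor the initial state distribution.
- We show that the additive exponential term cannot be removed by any choice of batch sizes and of step-sizes in the usual range (Theorem 2).

### A. Related work

The closest results are [1], [3], [4], and a projection-like operator is also used for actor-critic methods in [5]. Weissmann et al. [7] prove rates close to $1/T$ for stochastic PG started near the optimum. Exact gradients are treated in [2], [9], and the gradient flow for log-linear policies in [10]. Polynomial bounds are available for natural PG and policy mirror descent [11], [12], which precondition the gradient.

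A. Liu [6] determined the minimax sample complexity of KL-regularized problems with a generative model. For $K$ state-action pairs and small $\epsilon\le\lambda$ it is $\widetilde\Theta\big(\frac{K}{\lambda(1-\gamma)^3\epsilon}\big)$, and a model-based estimator attains it. Li et al. [13] proved an exponential lower bound for unregularized exact PG on a long chain of states. Our construction is different, although it also exploits the attraction to suboptimal corners described in [14].

Several of our ingredients are borrowed. The conservation of the sum of the logits and the upward drift of very small probabilities are used in [2]. Statewise improvement under exact PG is studied in [9]. The residual between logits and Q-values is tracked in [2] for bandits and in [11] for natural PG. Subtracting the accumulated noise from the iterates is classical [20]. Ge et al. [15] showed that geometric step-size decay makes the last iterate nearly optimal in least squares, and our local analysis follows that idea. Such step-sizes were applied to PG in [8].

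### B. Notation

For a vector $z$, let $\operatorname{osc}(z)=\max_a z_a-\min_a z_a$. For a random vector $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|_2^q)^{1/q}$. We write $\mathbb E^t$ for the expectation given the history before the sample of iteration $t$ is drawn. The letter $C$ denotes absolute constants that may change between occurrences. They never depend on the constants $C_0$ and $H_0$ of Theorems 1 and 2, which are chosen last.

## II. Preliminaries

**Markov decision processes.** We consider a discounted MDP with $S$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,\bar r]$ and discount factor $\gamma\in(0,1)$. As in [1]–[4], the initial distribution satisfies $\rho_{\min}:=\min_s\rho(s)>0$. Given $\lambda>0$, set
$$H=\frac1{1-\gamma},\qquad R=H(\bar r+\lambda\log A).$$

**Soft-max parameterization.** Let $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. A subscript $s$ selects the block of state $s$. We call $\theta$ *centered* if every block sums to zero. Centering does not change the policy, and all gradients and estimators below are centered. We therefore work with centered parameters throughout. By Jensen's inequality, $\sum_ae^{\theta_{s,a}}\ge A$.

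For a distribution $p$, let $F(p)=\operatorname{diag}(p)-pp^\top$, so that $z^\top F(p)z=\min_c\sum_ap_a(z_a-c)^2$. Then $F(p)\preceq I/2$ and $\|F(p)z\|_1\le\|z\|_\infty$. On centered vectors, $F(p)\succeq(\min_ap_a)I$. If $p\le kp'$ entrywise, then $F(p)\preceq kF(p')$. Taylor's formula for log-sum-exp gives, for some $\tilde\theta$ between $\theta$ and $\theta'$,
$$\mathrm{KL}(\pi_{\theta',s}\|\pi_{\theta,s})=\tfrac12(\theta'_s-\theta_s)^\top F(\pi_{\tilde\theta,s})(\theta'_s-\theta_s).\tag{1}$$

**Regularized value functions.** Along a trajectory $(s_h,a_h)_{h\ge0}$ of $\pi_\theta$, write $\ell_h=-\log\pi_\theta(a_h|s_h)$ and $r_h=r(s_h,a_h)+\lambda\ell_h$. For $s_0\sim\nu$, define
$$V^\theta(\nu)=\mathbb E\sum_h\gamma^hr_h,\qquad w^\theta_\nu(s)=\sum_h\gamma^h\,\mathbb P(s_h=s).$$
The Q-function and the advantage are
$$Q^\theta(s,a)=r(s,a)+\gamma\,\mathbb E[V^\theta(s')\mid s,a],\qquad \alpha^\theta(s,a)=Q^\theta(s,a)-\lambda\log\pi_\theta(a|s)-V^\theta(s).$$
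Both $V^\theta$ and $Q^\theta$ take values in $[0,R]$. The vector $w^\theta:=w^\theta_\rho$ has total mass $H$ and entries at least $\rho_{\min}$.

The optimal policy $\pi^*$ maximizes the value at every state and satisfies $\lambda\log\pi^*=Q^*-V^*$. Let $\theta^*$ be its centered parameter. The objective and the gap are $J(\theta)=V^\theta(\rho)$ and $D(\theta)=J(\theta^*)-J(\theta)$.

**Standard identities.** We use the gradient formula and the performance difference identity [2], [11]:
$$\frac{\partial V^\theta(\nu)}{\partial\theta_{s,a}}=w_\nu^\theta(s)\,\pi_\theta(a|s)\,\alpha^\theta(s,a),\tag{2}$$
$$V^{\theta'}(\nu)-V^\theta(\nu)=\sum_sw_\nu^{\theta'}(s)\big[\langle\pi_{\theta',s},\alpha^\theta_s\rangle-\lambda\,\mathrm{KL}(\pi_{\theta',s}\|\pi_{\theta,s})\big].\tag{3}$$
Since $\alpha^{\theta^*}=0$, identity (3) implies
$$V^*(\nu)-V^\theta(\nu)=\lambda\sum_sw^\theta_\nu(s)\,\mathrm{KL}(\pi_{\theta,s}\|\pi^*_s).\tag{4}$$
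The gradient $\nabla J$ is Lipschitz in the Euclidean norm with constant $L=H^3(8\bar r+\lambda(4+8\log A))$ [2, Lemmas 7 and 14].

The quantity $Q^\theta-\lambda\log\pi_\theta$ is nonnegative, and its mean under $\pi_{\theta,s}$ is $V^\theta(s)\le R$. Hence
$$|\pi_\theta(a|s)\alpha^\theta(s,a)|\le R,\qquad \sum_a\pi_\theta(a|s)|\alpha^\theta(s,a)|\le2R.\tag{5}$$
By (2) and (5), $V^\theta(\nu)$ and $Q^\theta(s,a)$ are $2HR$-Lipschitz in $\theta$ for $\|\cdot\|_\infty$.

## III. Stochastic PG estimators

We use the random horizon of [16]. Let $N$ be independent of the trajectory, with $\mathbb P(N\ge h)=\gamma^{h/2}$ for $h\ge0$. Let $\psi_h=\nabla\log\pi_\theta(a_h|s_h)$, and define
$$g^{\rm vis}=H\psi_0\sum_{h=0}^N\gamma^{h/2}r_h\quad(s_0\sim w^\theta/H),\qquad g^{\rm traj}=\sum_{h=0}^N\gamma^{h/2}r_h\sum_{j=0}^h\psi_j\quad(s_0\sim\rho).$$

The first is the estimator in the main theorem of [1]. Its starting state is obtained by running the policy from $\rho$ for a geometric time. The second is the trajectory-based estimator of [1], [17], with the fixed truncation replaced by a random one. Each uses at most $3H$ transitions on average. We set $m=H$ for $g^{\rm vis}$ and $m=1$ for $g^{\rm traj}$.

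**Lemma 1.** *For every $\theta$, either estimator $g$ has the following properties.*

1. $\mathbb Eg=\nabla J(\theta)$.
2. $\|g\|_2\le6H(R+\lambda HX)$ *for a random variable $X\ge0$ with $\mathbb Ee^{X/2}\le2$.*
3. *For every vector $z$, we have $\mathbb E\langle z,g\rangle^2\le Cm\,\mathcal E(z)$, where*
$$\mathcal E(z)=\sum_{s,a}w^\theta(s)\pi_\theta(a|s)\big(R-\lambda\log\pi_\theta(a|s)\big)^2\langle z,\nabla\log\pi_\theta(a|s)\rangle^2.$$

The proof is in the Appendix. Part 3 will show that, near the optimum, the noise is small in the directions where the objective is flat. The method we study is
$$\theta_{t+1}=\theta_t+\eta_tg_t,\tag{6}$$
where $g_t$ is one fresh sample of the chosen estimator at $\theta_t$. We write $\xi_t=g_t-\nabla J(\theta_t)$ and $M_t=\sum_{j\le t}\eta_j\xi_j$, with $M_0=0$. We also set
$$\Lambda=\|\theta_1\|_\infty+R/\lambda.$$

**Remark 1 (normalization).** Replacing $(r,\lambda,\eta_t)$ by $(r/\lambda,1,\lambda\eta_t)$ leaves the iterates unchanged and divides $R$ and $D$ by $\lambda$. We take $\lambda=1$ in Sections IV and VI–VIII. Then $1\le H\le2R$ and $L\le16H^2R$. By Lemma 1, conditionally on the past,
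$$\|\xi_t\|_{L^q}\le CHRq\qquad(q\ge2).\tag{7}$$

## IV. Lyapunov functions for the non-coercive landscape

The objective is bounded, so its increase does not by itself confine the logits. In this section we find functions that do. Let $u^\theta=\theta-Q^\theta$. Then $\alpha^\theta_s=\langle\pi_{\theta,s},u_s^\theta\rangle\mathbf 1-u^\theta_s$, and (2) becomes
$$\nabla_sJ(\theta)=-w^\theta(s)F(\pi_{\theta,s})u_s^\theta.\tag{8}$$
Since $\log\pi_\theta(a|s)\le\theta_{s,a}$ for centered $\theta$, we also have
$$\alpha^\theta(s,a)\ge-R-\theta_{s,a}.\tag{9}$$

### A. One step of the exact PG method

Fix $0<\eta\le1/(2HR)$ and let $\theta^+=\theta+\eta\nabla J(\theta)$. Results like the next lemma are known [9], and we prove the version that we need.

**Lemma 2.** *For all $s,a$, we have $0\le Q^{\theta^+}(s,a)-Q^\theta(s,a)\le(D(\theta)-D(\theta^+))/\rho_{\min}$.*

*Proof.* Fix $s$. Put $c=\eta w^\theta(s)\le1/(2R)\le1$ and $v_a=\pi_\theta(a|s)\alpha^\theta(s,a)$. Then $\theta_s^+=\theta_s+cv$ and $\sum_av_a=0$, and $|cv_a|\le1/2$ by (5). Therefore
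$$\langle\pi_{\theta^+,s},\alpha_s^\theta\rangle=\frac{\sum_av_a(e^{cv_a}-1)}{\sum_a\pi_\theta(a|s)e^{cv_a}}\ge\frac ce\|v\|_2^2\ge\frac{c^2}4\|v\|_2^2\ge\mathrm{KL}(\pi_{\theta^+,s}\|\pi_{\theta,s}),$$
where the last step uses (1). By (3), the value does not decrease at any state. Its increase at each state is then at most $(J(\theta^+)-J(\theta))/\rho_{\min}$. Both bounds pass to $Q$. ∎

### B. Two coercive Lyapunov functions

Define
$$\Phi(\theta)=\max_{s,a}\max\{u^\theta_{s,a},\,-\theta_{s,a}-R,\,0\},\qquad\Psi(\theta)=\max_s\operatorname{osc}(u_s^\theta)+\frac{D(\theta)}{\rho_{\min}}.$$

**Lemma 3.** *Let $\pi_{\min}=\min_{s,a}\pi_\theta(a|s)$. Then:*

1. *$\Phi$ and $\Psi$ are $(10HR/\rho_{\min})$-Lipschitz for $\|\cdot\|_\infty$.*
2. *$\Phi(\theta)\le\|\theta\|_\infty\le\Phi(\theta)+R$ and $\|\theta-\theta^*\|_\infty\le\Psi(\theta)$.*
3. $\Phi(\theta^+)\le\Phi(\theta)$.
4. $\Psi(\theta^+)\le\big(1-\frac{\eta\rho_{\min}^2\pi_{\min}}{2H}\big)\Psi(\theta)$.

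*Proof.* Each entry of $u^\theta$ is $(1+2HR)$-Lipschitz and $D$ is $2HR$-Lipschitz. This gives Part 1.

The bounds on $\Phi$ in Part 2 follow from $0\le Q^\theta\le R$. The centered vector $\theta_s-\theta_s^*$ equals $u_s^\theta-(Q_s^*-Q_s^\theta)$ up to a multiple of $\mathbf 1$, and $0\le Q^*-Q^\theta\le D(\theta)/\rho_{\min}$. Hence $\|\theta_s-\theta_s^*\|_\infty\le\operatorname{osc}(\theta_s-\theta_s^*)\le\Psi(\theta)$.

Now fix $s$, and write $p=\pi_{\theta,s}$ and $c=\eta w^\theta(s)\le1$. By (8),
$$u_s^{\theta^+}=Wu_s^\theta-(Q_s^{\theta^+}-Q_s^\theta),\qquad W=I-cF(p).\tag{10}$$
The rows of $W$ sum to one, and $W_{ab}\ge cp_ap_b$. So $W$ is a stochastic matrix, and Lemma 2 gives $\max_au^{\theta^+}_{s,a}\le\max_au^\theta_{s,a}$. By (9),
$$-\theta^+_{s,a}-R\le(1-cp_a)(-\theta_{s,a}-R)\le\Phi(\theta).$$
This proves Part 3.

Every row of $W$ dominates $c\pi_{\min}p^\top$, so $\operatorname{osc}(Wz)\le(1-c\pi_{\min})\operatorname{osc}(z)$. Let $\omega=\max_s\operatorname{osc}(u_s^\theta)$. By (10) and Lemma 2,
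$$\operatorname{osc}(u_s^{\theta^+})\le(1-\eta\rho_{\min}\pi_{\min})\,\omega+\frac{D(\theta)-D(\theta^+)}{\rho_{\min}}.$$
Thus $\Psi(\theta^+)\le\Psi(\theta)-\eta\rho_{\min}\pi_{\min}\omega$. Since $\|\alpha^\theta\|_\infty\le\omega$, identity (3) with $\theta'=\theta^*$ gives $D(\theta)\le H\omega$. Hence $\Psi(\theta)\le2H\omega/\rho_{\min}$, and Part 4 follows. ∎

In particular, the exact PG iterates satisfy $\|\theta_t\|_\infty\le\Lambda$ for all $t$.

### C. Almost sure convergence to the optimal policy

For Robbins–Monro step-sizes, [1, Section IV-C] shows that the gradient vanishes, but leaves open whether the iterates can escape to infinity. They cannot.

**Proposition 1.** *Let the step-sizes be deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then the iterates (6) converge to $\theta^*$ almost surely.*

*Proof.* By (7), the martingale $M_t$ is bounded in $L^2$, so $\zeta=\sup_t\|M_t\|_2$ is almost surely finite. Fix $s,a,t$, and let $j\le t$ be the last index with $(\theta_j)_{s,a}\ge-\Lambda$. The $(s,a)$ entry of the exact gradient is at least $-HR$ at time $j$ by (5). It is nonnegative at times $j+1,\dots,t$ by (9). Therefore
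$$(\theta_t)_{s,a}\ge-\Lambda-HR\sup_i\eta_i-2\zeta.$$
As the iterates are centered, they are bounded, and the action probabilities stay away from zero.

For a bounded function with Lipschitz gradient, unbiased noise of bounded conditional variance and these step-sizes, the gradient tends to zero almost surely [18, Proposition 3]. By (2), $\alpha^{\theta_t}\to0$, so $\max_s\operatorname{osc}(u_s^{\theta_t})\to0$. The last step in the proof of Lemma 3 gives $\Psi(\theta_t)\to0$, and Part 2 of that lemma concludes the proof. ∎

## V. Main results

In this section $\lambda>0$ is arbitrary. For a budget of $T$ iterations we use
$$\eta_t=\frac{\beta}{\lambda H}(1+\beta)^{T-t},\qquad\beta=T^{1/(12T)}-1.\tag{11}$$
This schedule depends only on $T$, $\lambda$ and $\gamma$.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that the following holds for every centered $\theta_1$ and every $\delta\in(0,1)$. Suppose that*
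$$T^{1/12}\ge C_0\,\frac{AH^2}{\rho_{\min}^2}\,e^{2\Lambda}\log\frac{8T}\delta.\tag{12}$$
*Then, with probability at least $1-\delta$, the method (6) with step-sizes (11) satisfies*
$$D(\theta_{T+1})\le C\,\frac{mSAR^2\,\log T\,\log(8/\delta)}{\lambda T}.$$
*Consequently, an $\epsilon$-optimal policy is obtained from*
$$T=\widetilde{\mathcal O}\Big(\frac{mSAR^2}{\lambda\epsilon}\Big)+\widetilde{\mathcal O}\Big(\big(AH^2\rho_{\min}^{-2}\big)^{12}e^{24\Lambda}\Big)\tag{13}$$
*trajectories. Each $\widetilde{\mathcal O}$ hides powers of $\log(8/\delta)$ and of the logarithm of its own argument.*

The next result shows that the second term must be exponential.

**Theorem 2.** *There is an absolute constant $H_0$ with the following property. Let $H\ge H_0$ and $A=\lceil H/\lambda\rceil+2$, and suppose that $\lambda\log A\le1/8$. There is an MDP with three states, $A$ actions, rewards in $[0,1]$ and uniform $\rho$ on which the following holds.*

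*Run (6) from $\theta_1=0$ with step-sizes $0\le\eta_t\le H^{-3}$, where $g_t$ is the exact gradient or a batch average of either estimator. The step-sizes and batch sizes may depend on the past. Then, with probability at least $3/4$,*
$$D(\theta_t)\ge\frac H{10}\qquad\text{for all }t\le\exp\big(2^{-14}H/\lambda\big).$$

### A. Discussion

Let $\bar r=1$ and $\lambda\log A\le1$, so that $R\le2H$. With $g^{\rm traj}$, the first term of (13) amounts to $\widetilde{\mathcal O}(SAH^3/(\lambda\epsilon))$ transitions on average. Up to logarithms, this is the minimax rate of [6], which is stated for a generative model. With $g^{\rm vis}$ our bound is larger by a factor $H$. The table compares the global guarantees.

| Result | Safeguard | Dependence on $\epsilon$ | Exponential constant | Confidence |
|---|---|---|---|---|
| [1] | large batches | $\widetilde{\mathcal O}(\epsilon^{-2})$ | multiplicative | at least $\mathrm{poly}(1/\delta)$ |
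| [3], [4] | projection | $\widetilde{\mathcal O}(\epsilon^{-1})$ | multiplicative | in expectation |
| Theorem 1 | none | $\widetilde{\mathcal O}(\epsilon^{-1})$ | additive | $\mathrm{polylog}(1/\delta)$ |

For fixed $H\ge H_0$, the hypothesis of Theorem 2 holds for all small $\lambda$. Its step-size range contains the usual range $\eta_t\le2/L$. On that instance, Theorems 1 and 2 together show that constant accuracy takes $\exp(\Theta(H/\lambda))$ iterations.

The results have limitations. The constants in the two exponents are far apart, and the polynomial factor in the burn-in is not optimized. The first term of (13) dominates only for very small $\epsilon$. Theorem 2 uses many actions, and it does not cover larger step-sizes or a time-varying $\lambda$.

Section VI shows that the iterates reach a small neighborhood of $\theta^*$ and remain there. Section VII compares the noise with the curvature in that neighborhood. Sections VIII and IX prove the two theorems.

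## VI. Global convergence from an arbitrary initial point

In Sections VI–VIII we assume (11), (12) and $\lambda=1$. Put
$$\tau=T^{1/12},\qquad\iota=\log\frac{8T}\delta,\qquad\mu=\frac{\rho_{\min}^2e^{-2\Lambda-2}}{2HA},\qquad\Gamma_t=\sum_{j=t+1}^T\eta_j.$$
Condition (12) gives $\sqrt\tau\ge\sqrt{C_0}\,e^R/\rho_{\min}$ and $\tau\ge C_0H^3\iota$. For any given $C$, a large enough $C_0$ therefore ensures
$$CH^3R^3/\rho_{\min}\le\sqrt\tau,\qquad CH^3\iota\le\tau,\qquad1/\mu\le\tau/(H\iota).\tag{14}$$
From (11) and (14),
$$\beta\le\frac{\log T}T,\qquad\Gamma_0=\frac{\tau-1}H,\qquad\eta_t=\beta\Big(\Gamma_t+\frac1H\Big),\qquad\eta_1\le\frac{\iota\tau^{-11}}H\le\frac1{2HR}.\tag{15}$$
Let $t_0$ be the first index with $\sum_{j<t_0}\eta_j\ge\Gamma_0/3$. Since $\eta_1\le\Gamma_0/3$, we also have $\Gamma_{t_0-1}\ge\Gamma_0/3$. By (12), $\mu\Gamma_0\ge C_0\iota/30$, so
$$e^{-\mu\Gamma_0/3}\le1/T.\tag{16}$$

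**Lemma 4.** *With probability at least $1-\delta/2$, we have $\|\theta_t-\theta^*\|_\infty\le\tau^{-7/2}$ for all $t_0\le t\le T+1$.*

### A. Helpful lemmas

**Lemma 5.** *Let $d_1,\dots,d_T$ be martingale differences in a Euclidean space. Suppose that $\sum_t\mathbb E^t\|d_t\|_2^2\le v$ almost surely, and that $\|d_t\|_{L^q}\le bq$ for all $t$ and all $q\ge2$. Then, with probability at least $1-\delta/2$,*
$$\max_{t\le T}\Big\|\sum_{j\le t}d_j\Big\|_2\le C\big(\sqrt{v\log(8/\delta)}+b\iota^2\big).$$

*Proof.* Denote the left side by $Y$. Pinelis's inequality [19, Theorem 4.1] gives, for $p\ge2$,
$$\|Y\|_{L^p}\le C\Big(\sqrt{pv}+p\,\big\|\max_t\|d_t\|_2\big\|_{L^p}\Big).$$
Take $p=\log(8/\delta)\le\iota$. The last norm is at most the corresponding $L^\iota$ norm, which is at most $T^{1/\iota}b\iota\le eb\iota$. By Markov's inequality, $\mathbb P(Y>e\|Y\|_{L^p})\le e^{-p}$. ∎

The next lemma is deterministic. Let $K=160H^3R^2/\rho_{\min}$.

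**Lemma 6.** *If $\max_{t\le T}\|M_t\|_2\le\zeta$ and $K\zeta\Gamma_0\le1$, then for all $t\le T+1$,*
$$\|\theta_t-\theta^*\|_\infty\le\exp\Big(-\mu\sum_{j<t}\eta_j\Big)\Psi(\theta_1)+\frac{2K\zeta}\mu.$$

*Proof.* The centered vectors $y_t=\theta_t-M_{t-1}$ satisfy $y_{t+1}=y_t+\eta_t\nabla J(\theta_t)$. Thus $y_{t+1}$ lies within $\eta_tL\zeta$ of the exact PG step from $y_t$. By Part 1 of Lemma 3, this error changes $\Phi$ and $\Psi$ by at most $\eta_tK\zeta$.

Parts 2 and 3 give $\Phi(y_t)\le\|\theta_1\|_\infty+K\zeta\Gamma_0$, and hence $\|y_t\|_\infty\le\Lambda+1$. All probabilities of $\pi_{y_t}$ are then at least $e^{-2\Lambda-2}/A$. Part 4 yields
$$\Psi(y_{t+1})\le(1-\mu\eta_t)\Psi(y_t)+\eta_tK\zeta.$$
By induction, $\Psi(y_t)\le\exp(-\mu\sum_{j<t}\eta_j)\Psi(\theta_1)+K\zeta/\mu$. Finally, $\|\theta_t-\theta^*\|_\infty\le\Psi(y_t)+\zeta$ and $K/\mu\ge1$. ∎

### B. Proof of Lemma 4

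Apply Lemma 5 to $d_t=\eta_t\xi_t$. By (7) and (15), we may take
$$v=CH^2R^2\eta_1\Gamma_0\le CR^2\iota\tau^{-10},\qquad b=CR\iota\tau^{-11}.$$
So with probability at least $1-\delta/2$, we have $\max_t\|M_t\|_2\le\zeta:=CR\iota\tau^{-5}$. By (14),
$$K\zeta\Gamma_0\le\frac{CH^2R^3}{\rho_{\min}}\,\iota\tau^{-4}\le1,\qquad\frac{2K\zeta}\mu\le\frac{CH^2R^3}{\rho_{\min}}\,\tau^{-4}\le\tfrac12\tau^{-7/2}.$$
Moreover, $\Psi(\theta_1)\le2\Lambda/\rho_{\min}\le\tau$. For $t\ge t_0$, the first term in Lemma 6 is therefore at most $\tau^{-11}$ by (16). This proves the lemma. ∎

## VII. Noise and curvature near the optimal policy

Let $w^*=w^{\theta^*}$, and let $\mathcal I$ be the block-diagonal matrix with blocks $w^*(s)F(\pi_s^*)$. Its eigenvalues lie in $[0,H]$. Since $\log\pi^*=Q^*-V^*\ge-R$, its eigenvalues on the centered subspace are at least $\rho_{\min}e^{-R}\ge\mu$.

**Lemma 7.** *Let $x=\theta-\theta^*$, and suppose that $\chi:=\|x\|_\infty\le\rho_{\min}/(2H^2)$. Then:*

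1. $\nabla J(\theta)=-\mathcal Ix+\varphi(\theta)$, *where* $\|\varphi(\theta)\|_2\le5H^2\chi^2$.
2. $D(\theta)\le3x^\top\mathcal Ix$.
3. *Either estimator at $\theta$ satisfies* $\mathbb E[gg^\top]\preceq CmR^2\,\mathcal I$.

*Proof.* Write $\pi=\pi_\theta$ and $w=w^\theta$. By (1), $\mathrm{KL}(\pi_s\|\pi_s^*)\le\chi^2/2$. Pinsker's inequality gives $\|\pi_s-\pi_s^*\|_1\le\chi$, and (4) gives $\|Q^*-Q^\theta\|_\infty\le H\chi^2/2$. If $P_\pi$ denotes the state transition matrix of $\pi$, then
$$(w-w^*)^\top=\gamma\,w^{*\top}(P_\pi-P_{\pi^*})(I-\gamma P_\pi)^{-1}.$$
Hence $\|w-w^*\|_1\le H^2\chi$, and in particular $w\le2w^*$.

By (8),
$$-\varphi_s=w(s)F(\pi_s)(Q_s^*-Q_s^\theta)+(w(s)-w^*(s))F(\pi_s)x_s+w^*(s)\big(F(\pi_s)-F(\pi_s^*)\big)x_s.$$
We have $\|(F(\pi_s)-F(\pi_s^*))x_s\|_1\le3\|\pi_s-\pi_s^*\|_1\chi$. Summed over $s$, the three terms thus have $\ell_1$-norms at most $H^2\chi^2/2$, $H^2\chi^2$ and $3H\chi^2$. This proves Part 1.

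For $\tilde\theta$ between $\theta^*$ and $\theta$, we have $\pi_{\tilde\theta}\le e^{2\chi}\pi^*\le e\pi^*$, so $F(\pi_{\tilde\theta,s})\preceq eF(\pi_s^*)$. Part 2 follows from (1), (4) and $w\le2w^*$.

Finally, $-\log\pi\le R+1$. The same comparisons give $\mathcal E(z)\le2e(2R+1)^2z^\top\mathcal Iz$, and Part 3 follows from Lemma 1. ∎

The geometric schedule treats all curvatures equally well, as the next lemma shows.

**Lemma 8.** *For $k\in[0,H]$, let $a_t(k)=\eta_tk\prod_{j=t+1}^T(1-\eta_jk)$. Then $0\le a_t(k)\le\beta$ and $\sum_ta_t(k)^2\le\beta$.*

*Proof.* By (15), each factor $1-\eta_jk$ lies in $[0,1]$, and $a_t(k)\le\beta(1+k\Gamma_t)e^{-k\Gamma_t}\le\beta$. The sum $\sum_ta_t(k)$ telescopes and is at most one. ∎

## VIII. Proof of Theorem 1

Let $x_t=\theta_t-\theta^*$, $\chi=\tau^{-7/2}$ and $\Pi_t=\prod_{j=t+1}^T(I-\eta_j\mathcal I)$. By (14), Lemma 7 applies whenever $\|x_t\|_\infty\le\chi$. Unrolling (6) from time $t_0$ gives
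$$\mathcal I^{1/2}x_{T+1}=\Pi_{t_0-1}\mathcal I^{1/2}x_{t_0}+\sum_{t=t_0}^TB_t\varphi(\theta_t)+\sum_{t=t_0}^TB_t\xi_t,\qquad B_t=\eta_t\mathcal I^{1/2}\Pi_t.$$
The matrices $B_t$ are deterministic, and $\|B_t\|_2\le\sqrt{\beta\eta_t}$ by Lemma 8. We bound the three terms on the event of Lemma 4.

**Initial term.** The vector $x_{t_0}$ is centered, and $x_{t_0}^\top\mathcal Ix_{t_0}\le H\chi^2\le1$. By (16), the first term has norm at most $e^{-\mu\Gamma_0/3}\le1/T$.

**Nonlinear term.** By Lemma 7, the Cauchy–Schwarz inequality, (14) and (15), the second term has norm at most
$$5H^2\chi^2\sqrt{\beta T\Gamma_0}\le5\sqrt{H^3\iota}\;\tau^{-13/2}\le\tau^{-6}=T^{-1/2}.$$

**Noise term.** Define $d_t=B_t\xi_t\mathbb 1\{t\ge t_0,\ \|x_t\|_\infty\le\chi\}$. These are martingale differences, and on the event of Lemma 4 their sum is the third term. Let $k_1,\dots,k_{SA}$ be the eigenvalues of $\mathcal I$. By Lemmas 7 and 8,
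$$\sum_t\mathbb E^t\|d_t\|_2^2\le CmR^2\sum_t\operatorname{tr}(B_t\mathcal IB_t)=CmR^2\sum_{i,t}a_t(k_i)^2\le CmR^2SA\beta.$$
By (7), Lemma 5 applies with $b=CHR\sqrt{\beta\eta_1}\le CHR\,\iota\tau^{-23/2}$. By (14), $b\iota^2\le\tau^{-8}\le T^{-1/2}$. Thus, with probability at least $1-\delta/2$,
$$\Big\|\sum_td_t\Big\|_2\le C\sqrt{mR^2SA\beta\log(8/\delta)}+CT^{-1/2}.$$

By a union bound and Part 2 of Lemma 7, with probability at least $1-\delta$,
$$D(\theta_{T+1})\le3\|\mathcal I^{1/2}x_{T+1}\|_2^2\le C\,\frac{mSAR^2\log T\log(8/\delta)}T.$$
Remark 1 gives the statement for general $\lambda$. Solving (12) and the accuracy requirement separately for $T$ gives (13). ∎

## IX. Proof of Theorem 2

The states are $0$, $+$ and $-$. The states $+$ and $-$ are absorbing, with rewards $1/2$ and $0$ for every action. At state $0$:

- action $1$ earns $1$ and stays at $0$;
- action $2$ earns $1/2$ and moves to $+$;
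- every other action earns $0$ and moves to $-$.

Action 1 is the best one, but its advantage is small at the start. Action 2 gains from the many bad actions and takes over first.

Let $y_a$, $\pi_a$, $Q_a$ and $\alpha_a$ denote the logits, probabilities, Q-values and advantages at state $0$, and let $Z=\sum_ae^{y_a}\ge A$. The hypotheses imply $\lambda\le1/8$, $A\ge8H$ and $R\le9H/8$. The entropy contributes between $0$ and $H/8$ to any value. Hence, for every policy,
$$Q_1\le\tfrac98H,\qquad Q_1-V^\theta(0)\le1,\qquad Q_2\ge\tfrac12H,\qquad Q_a\le\tfrac18H\quad(a\ge3).\tag{17}$$
Set $\kappa=2^{-14}$, $n=\kappa H/\lambda$ and $\varepsilon_0=e^{-n}/H$. Define the positive convex function
$$U(\theta)=e^{y_1}+f(y_2),\qquad f(y)=e^{-y}+\frac1A\log(1+e^{n-y}).$$

**Lemma 9.** *If $\theta$ is centered, $U(\theta)\le16$ and $0\le\eta\le H^{-3}$, then either estimator satisfies $\mathbb EU(\theta+\eta g)\le U(\theta)+e^{-n}$.*

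### A. Helpful lemmas

We assume the hypotheses of Lemma 9 and take $H_0$ large. Let $\Delta_a=\eta g_{0,a}$ and $c=\eta w^\theta(0)\le H^{-2}$. By (2), $\mathbb E\Delta_a=c\pi_a\alpha_a$.

**Lemma 10.** *For every $a$, we have $\mathbb E[\Delta_a^2e^{|\Delta_a|}]\le Cc\,\pi_a(1-\pi_a)+C\varepsilon_0$.*

*Proof.* Part 3 of Lemma 1 and $m\le H$ give
$$\mathbb E\Delta_a^2\le\frac{Cc}{H^2}\sum_b\pi_b(R-\lambda\log\pi_b)^2(\mathbb 1_{b=a}-\pi_a)^2.$$
The actions with $\pi_b\ge e^{-H/\lambda}$ contribute at most $Cc\pi_a(1-\pi_a)$. Since $x^2e^{-x}$ decreases for $x\ge2$, the other actions contribute at most $CcAe^{-H/\lambda}\le C\varepsilon_0$.

Part 2 of Lemma 1 gives $|\Delta_a|\le1+6\lambda X/H$. If $X\le H/\lambda$, then $e^{|\Delta_a|}\le e^7$. On the event $X>H/\lambda$ we use $\Delta_a^2e^{|\Delta_a|}\le e^{2|\Delta_a|}\le e^{2+X/4}$. This event contributes at most $2e^2e^{-H/(4\lambda)}\le C\varepsilon_0$. ∎

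**Lemma 11.** *Let $q=\sum_{a\ge3}\pi_a$. If $y_2\le2n$, then $q\ge A/(2Z)$, $\pi_1\le q$ and $\alpha_2\ge qH/3$.*

*Proof.* Since $\theta$ is centered and $y_1\le\log16$, the mean of $y_3,\dots,y_A$ is $\bar y=-(y_1+y_2)/(A-2)\ge-1/2$. By Jensen's inequality, $qZ\ge(A-2)e^{-1/2}\ge A/2$. Hence $\pi_1\le16/Z\le q$.

Now write
$$\alpha_2=\sum_{a\ne2}\pi_a\,(Q_2-Q_a-\lambda y_2+\lambda y_a).$$
Because $\pi_a$ increases with $y_a$, we have $\sum_{a\ge3}\pi_ay_a\ge q\bar y$. By (17), the terms with $a\ge3$ sum to at least $q(3H/8-2\kappa H-1)$. Using $y_1e^{y_1}\ge-1$, the term with $a=1$ is at least $-(16H+1)/Z\ge-34Hq/A\ge-5q$. The total is at least $qH/3$. ∎

### B. Proof of Lemma 9

For all $p\in(0,1]$ we have $p\log(1/p)\le np+e^{-n}$. So (17) gives $\pi_1\alpha_1\le(1+\kappa H)\pi_1+e^{-n}$. By Taylor's formula, Lemma 10 and $e^{y_1}\le16$,
$$\mathbb Ee^{y_1+\Delta_1}-e^{y_1}\le16c(\kappa H+C)\pi_1+C\varepsilon_0\le\frac{cH\pi_1}{512}+C\varepsilon_0.\tag{18}$$

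Let $k(y)=-f'(y)=e^{-y}+A^{-1}(1+e^{y-n})^{-1}$. Then $0\le f''=-k'\le k$, so $k(y+\Delta)\le e^{|\Delta|}k(y)$. Also $k(y_2)\le17$, because $U(\theta)\le16$. Taylor's formula and Lemma 10 give
$$\mathbb Ef(y_2+\Delta_2)-f(y_2)\le k(y_2)\big[-c\pi_2\alpha_2+Cc\pi_2(1-\pi_2)+C\varepsilon_0\big].\tag{19}$$
If $y_2\le2n$, Lemma 11 gives $1-\pi_2\le2q$, and the right side of (19) is at most
$$-\tfrac14cH\,k(y_2)\pi_2q+C\varepsilon_0.\tag{20}$$
We distinguish three cases.

- **Case 1: $y_2\le n$.** Here $k(y_2)\ge e^{-y_2}+1/(2A)$. Since $q\ge A/(2Z)$ and $q+\pi_2\ge1/2$,
$$k(y_2)\pi_2q\ge\frac qZ+\frac{\pi_2}{4Z}\ge\frac1{8Z}\ge\frac{\pi_1}{128}.$$
The first term of (20) therefore cancels the first term of (18).
- **Case 2: $n<y_2\le2n$.** Here $\pi_1\le16e^{-n}$, so both (18) and (20) are at most $C\varepsilon_0$.
- **Case 3: $y_2>2n$.** Again (18) is at most $C\varepsilon_0$. In (19) we have $k(y_2)\le2e^{-n}$, and the bracket is at most $C/H$ by (5).

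In every case the expected increase of $U$ is at most $C\varepsilon_0$. This is at most $e^{-n}$ for $H\ge H_0$. ∎

### C. Completion of the proof

Since $U$ is convex, Jensen's inequality extends Lemma 9 to batch averages and to the exact gradient. Let $\sigma$ be the first time at which $U(\theta_t)>16$, and let $T=\lfloor e^n\rfloor$. We have $U(0)\le2+(n+1)/A\le3$, so
$$\mathbb EU(\theta_{\min(\sigma,T)})\le3+Te^{-n}\le4.$$
By Markov's inequality, $\mathbb P(\sigma\le T)\le1/4$.

For $t<\sigma$ we have $\pi_1\le16/A\le1/2$. Starting from state $0$, the reward $1$ is then collected at most once in expectation, and all other rewards are at most $1/2$. Thus $V^{\theta_t}(0)\le H/2+1/2+H/8$. Always playing action 1 shows that $V^*(0)\ge H$. Therefore
$$D(\theta_t)\ge\frac13\Big(\frac{3H}8-\frac12\Big)\ge\frac H{10}.\qquad∎$$

## X. Conclusion

The entropy-regularized stochastic soft-max PG method needs neither large batches nor projections to converge globally. Its sample complexity is bounded by a term of the minimax order in $1/\epsilon$ plus a burn-in that does not depend on $\epsilon$. In the worst case, the burn-in is necessarily exponential in $1/(\lambda(1-\gamma))$. The sharp constant in this exponent, and the size of the burn-in for a bounded number of actions, remain open.

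## Appendix: Proof of Lemma 1

We regard the trajectory as infinite and independent of $N$. For fixed $\theta$, the variables $r_h$ and $\psi_h$ are bounded, which justifies the exchanges of sums, derivatives and expectations below.

**Step 1: Unbiasedness.** Averaging over $N$ turns $\gamma^{h/2}\mathbb 1_{N\ge h}$ into $\gamma^h$. For $g^{\rm vis}$, the reward sum has conditional mean $\alpha^\theta(s_0,a_0)+V^\theta(s_0)$ given $(s_0,a_0)$. Since $\mathbb E[\psi_0\mid s_0]=0$, the claim follows from (2). For $g^{\rm traj}$, we have
$$\nabla\mathbb Er_h=\mathbb E\Big[r_h\sum_{j\le h}\psi_j\Big]-\lambda\,\mathbb E\psi_h,$$
and $\mathbb E\psi_h=0$. Multiplying by $\gamma^h$ and summing proves Part 1.

**Step 2: Tails.** The actions with probability below $e^{-x}/A$ have total probability at most $e^{-x}$. So, given the trajectory up to $s_h$, the variable $X_h=(\ell_h-\log A)_+$ is stochastically dominated by a standard exponential variable. In particular,
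$$\mathbb Ee^{X_h/2}\le2,\qquad\mathbb E[r_h^2\mid s_0,a_0,\dots,s_h]\le CR^2/H^2.\tag{21}$$
Since $\|\psi_h\|_2\le\sqrt2$,
$$\|g\|_2\le\sqrt2\sum_hb_h\,(R/H+\lambda X_h),$$
where $b_h=H\gamma^{h/2}$ for $g^{\rm vis}$ and $b_h=(h+1)\gamma^{h/2}$ for $g^{\rm traj}$. In both cases $\sum_hb_h\le4H^2$. Taking $X=\sum_hb_hX_h/\sum_hb_h$ and applying Jensen's inequality proves Part 2.

**Step 3: Directional second moments.** For $g^{\rm vis}$, condition on $(s_0,a_0)$. By (21) and Minkowski's inequality, the reward sum has conditional $L^2$ norm at most $\lambda\ell_0+CR$. Since $s_0\sim w^\theta/H$, we obtain $\mathbb E\langle z,g^{\rm vis}\rangle^2\le CH\mathcal E(z)$.

For $g^{\rm traj}$, let $p_h=\langle z,\psi_h\rangle$ and $Y_h=\sum_{j\le h}p_j$, with $Y_{-1}=0$. The $p_h$ are martingale differences, and $\mathcal E(z)=\sum_h\gamma^h\,\mathbb E[(R+\lambda\ell_h)^2p_h^2]$. Hence
$$\mathbb EY_h^2=\sum_{j\le h}\mathbb Ep_j^2\le\gamma^{-h}\mathcal E(z)/R^2.$$
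Put $c_h=\mathbb E[r_hp_h\mid s_h]$ and split
$$r_hY_h=(r_hY_{h-1}+c_h)+(r_hp_h-c_h).$$

By (21) and the conditional Cauchy–Schwarz inequality, the first bracket has $L^2$ norm at most $CH^{-1}\gamma^{-h/2}\sqrt{\mathcal E(z)}$. The independent weight $\gamma^{h/2}\mathbb 1_{N\ge h}$ has $L^2$ norm $\gamma^{3h/4}$. The weighted sum of the first brackets thus has $L^2$ norm at most
$$CH^{-1}\sum_h\gamma^{h/4}\sqrt{\mathcal E(z)}\le C\sqrt{\mathcal E(z)}.$$

The second brackets are martingale differences, also conditionally on $N$. Their weighted sum has second moment at most $\sum_h\gamma^{3h/2}\,\mathbb E[r_h^2p_h^2]\le\mathcal E(z)$. Combining the two bounds proves Part 3. ∎
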